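\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage[colorlinks]{hyperref}
\newtheorem{result}{Result}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Visible entropy production in a partially observed mean-spherical non-reciprocal spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-reciprocal spherical Sherrington-Kirkpatrick model violates the fluctuation-dissipation theorem at the level of a single spin. We ask how many spins must be recorded before the broken detailed balance behind this violation shows in their trajectories. For Gaussian couplings, with the spherical constraint imposed on average by a constant multiplier, we derive the exact large-$N$ entropy production rate visible from a fraction $\alpha$ of the spins, at any positive temperature and any non-zero asymmetry. One spin shows none, and the mean rate for $k\ll N$ spins is proportional to $k(k-1)/N$. This pair law breaks down in two glassy limits, taken after $N\to\infty$. At vanishing temperature, for couplings that are not purely antisymmetric, the rate is linear at small $\alpha$. At vanishing asymmetry, the visible part of the total scales as $\alpha^2$ above the spin-glass temperature and as $\alpha^{4/3}$ below it. Below that temperature the coefficient of the pair law diverges as reciprocity is restored, although the total entropy production per spin vanishes.
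\end{abstract}

\maketitle

There are two standard ways to show that a steady state breaks detailed balance (DB). One can perturb the system and look for violations of the fluctuation-dissipation theorem (FDT), which determine the dissipation through the Harada-Sasa equality \cite{HS05}. Or one can leave it alone and compare recorded trajectories with their time reverse \cite{RP10}, as has been done for cilia \cite{Battle16} and for groups of neurons \cite{Lynn22}. If every degree of freedom is recorded, the second method also gives the entropy production. Usually most of them are hidden, and it gives a lower bound whose quality is unknown.

The spherical Sherrington-Kirkpatrick (sSK) model with non-reciprocal couplings is a many-body system in which the two methods can be compared. With symmetric couplings it ages below a temperature $1/\beta_c^{\rm SK}$ \cite{CD95}. Crisanti and Sompolinsky found that any asymmetry removes the glass phase at positive temperature \cite{CS87}. The steady autocorrelation has been analysed in detail for the equivalent linear network \cite{BSO16,MBO18}, and Garc\'es and Levis recently characterised the FDT violations of this state and attributed them to broken DB \cite{GL26}. The entropy production of the complete system was computed for uncorrelated couplings in \cite{FGNT25}, and later for other architectures and for time-dependent couplings \cite{CGN26,PG26}.

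The violations found in \cite{GL26} involve only the autocorrelation and the local response of a spin. Yet the trajectory of one spin is a scalar stationary Gaussian process, and every such process is reversible \cite{Weiss75}. The irreversibility is stored in cross-correlations, a point made for linear systems of a few variables in \cite{CPV12,Lucente22}. For large random networks, the statistics of cross-correlations and the effect of subsampling on covariance spectra are known \cite{HuS22,CAL23}. Scaling laws for the entropy production under coarse-graining have been found in Markov networks \cite{YZT21,CSP22}. To our knowledge, the irreversibility of a part of a non-reciprocal spin glass has not been computed.

In this Letter we compute it for the sSK model with a constant Lagrange multiplier, from two spins up to the whole system. We first give an exact formula for a finite fraction of the spins, and then show that small groups obey a pair law. Finally we show that this law is replaced by different power laws at low temperature and at weak asymmetry, where the spin-glass transition reappears. All proofs are in the End Matter (EM).

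\paragraph{Model.---}
We use the notation of \cite{GL26} in units where the coupling strength is $g=1$, so that $\beta_c^{\rm SK}=1$. The spins obey
\begin{equation}\label{eq:model}
\partial_t\sigma_i=-\lh\,\sigma_i+\sum_{j=1}^N J_{ij}\sigma_j+\xi_i,\qquad
\langle\xi_i(t)\xi_j(t')\rangle_\xi=2\beta^{-1}\delta_{ij}\delta(t-t'),
\end{equation}
with Gaussian noise and $0<\beta<\infty$. The couplings are centred Gaussian variables, and the covariance of $J_{ij}$ and $J_{kl}$ is $(\delta_{ik}\delta_{jl}+\Gamma\delta_{il}\delta_{jk})/N$, with $-1\le\Gamma<1$. Reciprocity is restored as $\Gamma\to1$.

The multiplier $\lh$ is the constant that enforces the spherical constraint on average as $N\to\infty$. To specify it we introduce, at each frequency $\omega$, the increasing function
\begin{equation}\label{eq:psi}
\psi(x)=x\left[\frac{\lh^2}{(1+\Gamma x)^2}+\frac{\omega^2}{(1-\Gamma x)^2}\right],\qquad 0\le x<1,
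\end{equation}
and define $v=v(\omega)\in(0,1)$ by $\psi(v)=1$. The Laplace transform $\Gt=\Gt(i\omega)$ of the response and the power spectrum of a spin are then, for $N\to\infty$,
\begin{equation}\label{eq:GC}
\frac1\Gt=\frac{\lh}{1+\Gamma v}+\frac{i\omega}{1-\Gamma v},\qquad |\Gt|^2=v,\qquad
\widetilde{\mathcal C}=\frac{2\beta^{-1}v}{1-v}.
\end{equation}
This is the time-translational invariant solution of \cite{CS87,GL26}. The constraint reads
\begin{equation}\label{eq:constraint}
\beta=B(\lh)\equiv\int\frac{d\omega}{\pi}\,\frac{v}{1-v},
\end{equation}
and has a unique solution $\lh>1+\Gamma$ (see EM). Frequency integrals run over the real line.

With probability tending to one, $J$ belongs to a set $\mathcal E$ of uniformly stable samples, defined in the EM. We work in the steady state of such a sample, and $\overline{(\dots)}$ is the disorder average conditioned on $\mathcal E$.

\paragraph{Visible entropy production.---}
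An observer records $\sigma_1,\dots,\sigma_k$ during a time $t$. For a given sample, let $P_{k,t}$ be the law of the record and $P^R_{k,t}$ the law of its time reverse. The visible entropy production rate is
\begin{equation}\label{eq:def}
\dot S_k=\lim_{t\to\infty}\frac1t\,D_{\rm KL}\big(P_{k,t}\,\|\,P^R_{k,t}\big).
\end{equation}
This definition includes all the memory induced by the hidden spins. The rate is non-decreasing in $k$, from $\dot S_1=0$ to the total entropy production rate $\dot S_N$. Since it probes exponentially rare trajectories, it may depend on how the constraint is imposed. Our results concern eq.~(\ref{eq:model}), and we make no claim about a constraint enforced strictly at every instant.

\paragraph{Finite fraction $k=\alpha N$.---}
The hidden spins enter through one more function of frequency. It is the unique solution $u\in[0,v)$ of
\begin{equation}\label{eq:u}
(1-u)\,[1-\psi(u)]=\alpha ,
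\end{equation}
which moves from $v$ to $0$ as $\alpha$ goes from $0$ to $1$. We also set
\begin{equation}\label{eq:D}
D_+=\frac{(1-u)(1-\Gamma^2uv)}{(1+\Gamma u)(1+\Gamma v)},\qquad
D_-=\frac{1-\Gamma uv}{1-\Gamma v}+\frac{(1-\Gamma)u}{1-\Gamma u}.
\end{equation}

\begin{result}\label{r:main}
Fix $\Gamma\in[-1,1)$ and $\beta\in(0,\infty)$. If $N\to\infty$ and $k/N\to\alpha\in(0,1]$, then $\dot S_k/N$ converges in probability to
\begin{equation}\label{eq:main}
\dot s(\alpha)=\alpha(1-\Gamma)\int\frac{d\omega}{\pi}\,
\frac{\omega^2}{\lh^2D_+^2+\omega^2D_-^2}\;
\frac{(v-u)(1-\Gamma uv)}{(1-v)(1-\Gamma u)(1-\Gamma v)} .
\end{equation}
\end{result}

The value at $\alpha=1$ connects this formula with earlier work. By eq.~(\ref{eq:GC}), the fluctuation-dissipation ratio at frequency $\omega$ is $X(\omega)\equiv-2\im\Gt/(\beta\omega\widetilde{\mathcal C})=(1-v)/(1-\Gamma v)$. Setting $u=0$ in eq.~(\ref{eq:main}) gives
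\begin{equation}\label{eq:HS}
\dot s(1)=\beta\int\frac{d\omega}{2\pi}\,\omega^2\,\widetilde{\mathcal C}\,[1-X(\omega)],
\end{equation}
which is the Harada-Sasa equality. The FDT violations of $\alpha N$ spins therefore account for a share $\alpha\dot s(1)$ of the total. This share is the natural benchmark for $\dot s(\alpha)$.

For uncorrelated couplings, $\Gamma=0$, one has $\lh^2=1+\beta^{-2}$, and $u$ is the smaller root of $(1-u)[1-u(\lh^2+\omega^2)]=\alpha$. The formula reduces to
\begin{equation}
\dot s(\alpha)=\alpha^2\int\frac{d\omega}{\pi}\,
\frac{\omega^2}{(\omega^2+\beta^{-2})(1-u)\big[\lh^2(1-u)^2+\omega^2(1+u)^2\big]} .
\end{equation}
At $\alpha=1$ this is $\lh-\beta^{-1}$, the value found in \cite{FGNT25}. It is also the inverse of the time $\tau^*$ at which FDT violations set in \cite{GL26}.

\paragraph{Few spins $k\ll N$.---}
In a small group the pairs contribute additively.

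\begin{result}\label{r:pair}
Fix $\Gamma\in[-1,1)$ and $\beta\in(0,\infty)$. If $N\to\infty$ with $k\ge2$ and $k/N\to0$, then
\begin{equation}\label{eq:kappa}
\overline{\dot S_k}\sim\kappa\,\frac{k(k-1)}{N},\qquad
\kappa=(1-\Gamma)\int\frac{d\omega}{\pi}\,
\frac{\omega^2v^2(1+\Gamma v)(1-\Gamma v^2)}{(1-v)^2(1-\Gamma v)^3\,|1-\Gt^2|^2\,|1-\Gamma\Gt^2|^2}.
\end{equation}
The constant $\kappa$ is positive and finite, and $\dot s(\alpha)\sim\kappa\alpha^2$ as $\alpha\to0$.
\end{result}

Here $\sim$ means that the ratio tends to one. The two tests of DB thus have very different costs. The FDT violation of one spin is of order one, whereas a passive observer needs of order $\sqrt N$ spins to obtain a mean rate of order one. At fixed $\beta$ and $\Gamma$, a vanishing fraction of the system shows a vanishing part of its own share.

\paragraph{Low temperature $\beta\to\infty$.---}
The last conclusion fails when the temperature is lowered together with $\alpha$.

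\begin{result}\label{r:cold}
Fix $\Gamma\in(-1,1)$. If $\alpha\to0$ and $\beta\sqrt\alpha\to y\in(0,\infty]$, then
\begin{equation}\label{eq:cold}
\frac{\dot s(\alpha)}{\alpha}\to\frac{(1-\Gamma)^2}{2(1+\Gamma)}\,\frac{1}{1+y_0/y},\qquad
y_0=\frac{2(1-\Gamma)^{5/2}}{(1+\Gamma)^{3/2}} .
\end{equation}
\end{result}

For $\beta^{-2}\ll\alpha\ll1$ the visible rate is therefore proportional to the number of recorded spins, and no longer to the number of pairs. At $\Gamma=0$ one has $\dot s(1)\to1$ and $\dot s(\alpha)\sim\alpha/2$: such a group shows half of its share, although almost every spin that it interacts with is hidden. The proof locates this contribution at frequencies of order $\sqrt\alpha$, while the total in eq.~(\ref{eq:HS}) comes from frequencies of order one.

\paragraph{Weak asymmetry $\Gamma\to1$.---}
For $\Gamma<1$ the steady state exists on both sides of $\beta_c^{\rm SK}=1$, and $\dot s(\alpha)$ is of order $1-\Gamma$ near the reciprocal limit. Its dependence on $\alpha$, however, distinguishes the two phases of the reciprocal model.

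\begin{result}\label{r:weak}
Fix $\beta\in(0,\infty)$. The limit $\dot s_1(\alpha)=\lim_{\Gamma\to1}\dot s(\alpha)/(1-\Gamma)$ exists and is positive and finite for every $\alpha\in(0,1]$.

\noindent(i) For $\beta<1$ there is a constant $\kappa_1(\beta)\in(0,\infty)$ such that $\dot s_1(\alpha)\sim\kappa_1\alpha^2$ as $\alpha\to0$, and $\kappa\sim\kappa_1\,(1-\Gamma)$ as $\Gamma\to1$.

\noindent(ii) For $\beta\ge1$ the function $\dot s_1$ does not depend on $\beta$. One has $\dot s_1(1)=2-16/(3\pi)$ and, as $\alpha\to0$,
\begin{equation}\label{eq:43}
\dot s_1(\alpha)\sim K\alpha^{4/3},\qquad
K=\frac{2^{5/3}}{3\pi}\int_0^1\frac{x^3(1-x)^2(3+x^4)}{(1-x^4)^{7/3}}\,dx\approx0.050 .
\end{equation}

\noindent(iii) For $\beta>1$ the pair coefficient diverges as $\Gamma\to1$:
\begin{equation}\label{eq:div}
\kappa\sim\frac{(\beta-1)^3}{2(1-\Gamma)^4}.
\end{equation}
\end{result}

In this limit the visible part of the total is proportional to $\alpha^2$ in the paramagnet, and is about $0.16\,\alpha^{4/3}$ at small $\alpha$ throughout the glass phase. By eq.~(\ref{eq:div}), two spins of a weakly non-reciprocal glass look \emph{more} irreversible, per unit time, as the couplings are made more reciprocal. The divergence comes from frequencies of order $(1-\Gamma)^3$, the slow scale that replaces aging \cite{CS87}. The order of limits matters here: $N\to\infty$ is taken first, and at finite $N$ one always has $\dot S_2\le\dot S_N$.

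\paragraph{Conclusions.---}
For the non-reciprocal sSK model with a constant multiplier, we have determined how much of the broken DB can be seen in a part of the system. Equation~(\ref{eq:main}) interpolates between the reversible motion of one spin and the total dissipation fixed by the FDT violation. Its small-$\alpha$ exponent is $2$ at fixed temperature and asymmetry, $4/3$ in the weakly non-reciprocal glass, and $1$ at vanishing temperature for $|\Gamma|<1$.

An estimate of the total dissipation obtained by summing over pairs would give $\kappa$ in place of $\dot s(1)$. In the weakly non-reciprocal glass, it is too large by a factor of order $(1-\Gamma)^{-5}$. Whether the same exponents hold under a strict constraint, or in non-linear networks near marginal stability, remains open.

\section*{End Matter}
\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}

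We write $\tr=N^{-1}\Tr$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A star denotes complex conjugation, and $\im$ acts entrywise on matrices. The positive constants $c,C$ may change from line to line and never depend on $N$ or $k$. The symbol $\asymp$ means that the ratio lies between two such constants.

\subsection{Steady state.}

\paragraph{The multiplier---}
Treat $\lh>1+\Gamma$ as a free parameter. On $[0,1)$,
\begin{equation}\label{eq:dpsi}
\psi'(x)=\lh^2\frac{1-\Gamma x}{(1+\Gamma x)^3}+\omega^2\frac{1+\Gamma x}{(1-\Gamma x)^3}>0 ,
\end{equation}
with $\psi(0)=0$ and $\psi(1^-)>1$. Hence $v$ exists and is unique. So is $u$, because eq.~(\ref{eq:u}) reads $\psi(u)+\alpha/(1-u)=1$. Both are non-increasing in $|\omega|$. Moreover $v$ decreases strictly with $\lh$, and $v\le4/(\lh^2+\omega^2)$. Thus $B$ is continuous and decreases strictly to zero.

For $\Gamma=-1$ the solution of eq.~(\ref{eq:constraint}) is $\lh=\beta^{-1}$ \cite{GL26}. For $|\Gamma|<1$ we define $r>0$ by $\lh^2=(1+\Gamma)^2[1+r^2/(1-\Gamma)^2]$. This is the decay rate of the exponential regime in \cite{MBO18}. Then
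\begin{equation}\label{eq:r}
\psi(v)-\psi(0)=1,\qquad \psi(1)-\psi(v)=\frac{\omega^2+r^2}{(1-\Gamma)^2}.
\end{equation}
At fixed $\Gamma$ and for bounded $\lh$, one has $\psi'\asymp1+\omega^2$ on $[0,1]$, so that
\begin{equation}\label{eq:lorentz}
\frac{v}{1-v}\asymp\frac1{\omega^2+r^2}.
\end{equation}
Therefore $B\to\infty$ as $r\to0$. Equation~(\ref{eq:constraint}) has a unique solution, and $r\to0$ as $\beta\to\infty$.

\paragraph{Stable samples---}
We use Theorem 2.10 and Lemma 3.3 of \cite{OR14}. They state that $\limsup\|J\|\le4$ almost surely, and that for each $\delta>0$ there is $c_0>0$ with the following property. Almost surely for large $N$, the smallest singular value of $z-J$ is at least $c_0$ for all $z$ at distance at least $\delta$ from the filled ellipse with real semi-axis $1+\Gamma$ and imaginary semi-axis $1-\Gamma$. With $\delta=\lh-1-\Gamma$, the set
\begin{equation}
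\mathcal E=\big\{J:\ \|J\|\le5,\ \ \|(z-J)^{-1}\|\le1/c_0\ \text{ whenever }\re z\ge\lh\big\}
\end{equation}
has probability tending to one. It is invariant under orthogonal conjugation. On $\mathcal E$ the matrix $A=\lh-J$ has its spectrum in the open right half-plane. Equation~(\ref{eq:model}) then has a Gaussian steady state, with cross-spectral matrix
\begin{equation}
\Cm(\omega)=2\beta^{-1}RR^\dagger,\qquad R=(z-J)^{-1},\qquad z=\lh+i\omega .
\end{equation}
We denote its upper-left $k\times k$ block by $\Cm_k$. Note that $\Cm(-\omega)=\Cm(\omega)^*$.

\subsection{Spectral representation.}

We start from the known formula for Gaussian processes (see for instance \cite{SMM21})
\begin{equation}\label{eq:spec}
\dot S_k=\int\frac{d\omega}{4\pi}\,F_k(\omega),\qquad F_k=\Tr\big[\Cm_k(-\omega)^{-1}\Cm_k(\omega)\big]-k .
\end{equation}
We recall why it holds here. The time reverse of eq.~(\ref{eq:model}) is an Ornstein-Uhlenbeck process with the same noise strength and with $A$ replaced by $\Sigma A^T\Sigma^{-1}$, where $\Sigma$ is the steady covariance. By Kalman-Bucy theory \cite{filter}, under the forward ($+$) and reversed ($-$) laws the record $x$ obeys $\partial_tx=f_\pm+\eta$. Here $\eta$ is white noise of strength $2\beta^{-1}$ and $f_\pm$ is linear in the past of $x$. The initial laws agree, so Girsanov's theorem gives $D_{\rm KL}=(\beta/4)\int_0^t\langle|f_+-f_-|^2\rangle_\xi\,dt'$.

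The hidden spins have non-degenerate noise, and any unobservable mode is an eigenvector of a stable drift. Both filters therefore converge exponentially to stable stationary ones. Let $U_\pm(\zeta)=\zeta+O(1)$ be the rational transfer matrices from $x$ to $\partial_tx-f_\pm$. Neither they nor their inverses have poles in $\re\zeta\ge0$, and $U_\pm^\dagger U_\pm=2\beta^{-1}\Cm_k(\pm\omega)^{-1}$ at $\zeta=i\omega$. With $H=U_-U_+^{-1}-1$ we obtain
\[
\dot S_k=\int\frac{d\omega}{4\pi}\|H\|_F^2,\qquad F_k=\|H\|_F^2+2\re\Tr H .
\]
The function $\det(1+H)$ has modulus one on the imaginary axis, has no zeros or poles to its right, and tends to one at infinity. It is thus identically one. Hence $\Tr H=O(\zeta^{-2})$, its integral along the axis vanishes, and eq.~(\ref{eq:spec}) follows.

\paragraph{Uniform bounds---}
For positive definite matrices $M_1,M_2$,
\[
\Tr(M_2^{-1}M_1+M_1^{-1}M_2-2)=\|M_2^{-1/2}(M_1-M_2)M_1^{-1/2}\|_F^2 .
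\]
When $M_2=M_1^*$, the first two terms on the left have equal traces. Thus
\begin{equation}\label{eq:square}
F_k=2\,\big\|\Cm_k(-\omega)^{-1/2}\,\im\Cm_k(\omega)\,\Cm_k(\omega)^{-1/2}\big\|_F^2 .
\end{equation}
On $\mathcal E$ all eigenvalues of $\Cm$, and hence of $\Cm_k$, are $\asymp(1+\omega^2)^{-1}$. The identity $\Cm(\omega)^{-1}-\Cm(-\omega)^{-1}=i\beta\omega(J-J^T)$ then gives $\|\im\Cm\|\le C|\omega|(1+\omega^2)^{-2}$. The diagonal of $\im\Cm$ vanishes and the spins are exchangeable, so
\begin{equation}\label{eq:dom}
0\le F_k\le\frac{Ck}{1+\omega^2},\qquad \overline{F_k}\le\frac{C\,k(k-1)}{N(1+\omega^2)} .
\end{equation}
By dominated convergence, it is enough to prove Results~\ref{r:main} and \ref{r:pair} at fixed $\omega$.

\subsection{Finite fraction (Result \ref{r:main}).}

\paragraph{Eliminating the hidden spins---}
Let $Q$ be the projector onto the hidden coordinates, and set
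\begin{equation}
Y=z^*-J,\qquad W=Q(QY^\dagger YQ)^{-1}Q,\qquad L=WY^\dagger,\qquad \Pi=1-YL ,
\end{equation}
where the inverse is taken on the range of $Q$. These matrices have bounded norm on $\mathcal E$, and $\Pi$ is an orthogonal projector of rank $k$. Since $\Cm(-\omega)=2\beta^{-1}(Y^\dagger Y)^{-1}$, the Schur complement formula shows that $2\beta^{-1}\Cm_k(-\omega)^{-1}$, padded with zeros, equals $Y^\dagger\Pi Y$. Using $YR=1-2i\omega R$ we obtain
\begin{equation}\label{eq:Fproj}
F_k/N=4\omega\im\tr(R\Pi)+4\omega^2\tr(RR^\dagger\Pi).
\end{equation}
Under a real variation $\delta J$, one has $\delta R=R\,\delta J\,R$ and
\begin{equation}\label{eq:var}
\delta\Pi=\Pi\,\delta J\,L+L^\dagger\delta J^T\Pi,\qquad
\delta L=L\,\delta J\,L-W\delta J^T\Pi,\qquad
\delta W=L\,\delta J\,W+W\delta J^TL^\dagger ,
\end{equation}
together with the adjoint relations.

\paragraph{Loop equations---}
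We use the standard Schwinger-Dyson method for Gaussian matrices \cite{AGZ}. Let $\chi=\max\{0,1-2\,{\rm dist}(J,\mathcal E)/c_0\}$, with the distance in operator norm. Let $\Phi$ be any product of $J,R,R^\dagger,\Pi,L,L^\dagger,W$. The function $\chi\tr\Phi$ is bounded and Lipschitz for $\|\cdot\|_F$, uniformly in $N$. By the Gaussian Poincar\'e inequality its variance is $O(1/N)$. Every sequence of sizes thus has a subsequence along which each $\tr\Phi$ converges in probability to a constant $\langle\Phi\rangle$. We show that the constants in eq.~(\ref{eq:Fproj}) do not depend on the subsequence.

Write $\delta\Phi=\sum_jU_j\,\delta J\,V_j+\sum_jU'_j\,\delta J^TV'_j$. In the Gaussian expectation of $\chi\tr(J\Phi)$, integration by parts replaces $J_{ij}$ by $N^{-1}(\partial/\partial J_{ij}+\Gamma\,\partial/\partial J_{ji})$. Derivatives of $\chi$ contribute $O(N^{-3/2})$, and terms of the form $N^{-2}\Tr UV^T$ are $O(1/N)$. The remaining terms give
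\begin{equation}\label{eq:loop}
\langle J\Phi\rangle=\Gamma\sum_j\langle U_j\rangle\langle V_j\rangle+\sum_j\langle U'_j\rangle\langle V'_j\rangle .
\end{equation}
Set $b=z-\Gamma\langle R\rangle$. Applying eq.~(\ref{eq:loop}) to the identity $(z-J)R\Phi=\Phi$ yields
\begin{equation}\label{eq:loopR}
b\,\langle R\Phi\rangle=\langle\Phi\rangle+\Gamma\sum_j\langle RU_j\rangle\langle V_j\rangle+\sum_j\langle RU'_j\rangle\langle V'_j\rangle .
\end{equation}

\paragraph{Solution---}
Taking $\Phi=1$ and $\Phi=R^\dagger$ in eq.~(\ref{eq:loopR}) gives $\langle R\rangle=1/b$ and $\langle RR^\dagger\rangle=|b|^{-2}(1+\langle RR^\dagger\rangle)$. In particular $|b|^{-2}<1$. The real and imaginary parts of $z=b+\Gamma|b|^{-2}b^*$ show that $\psi(|b|^{-2})=1$. Hence
\begin{equation}\label{eq:b}
|b|^{-2}=v,\qquad b=\frac{\lh}{1+\Gamma v}+\frac{i\omega}{1-\Gamma v},\qquad 1+\langle RR^\dagger\rangle=\frac1{1-v}.
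\end{equation}
This recovers eq.~(\ref{eq:GC}), which also follows from \cite{EKR}.

Next put $\ell=\langle L\rangle$, $p=\langle W\rangle\ge0$ and $a=z^*-\Gamma\ell$, and recall that $\langle\Pi\rangle=\alpha$. Applying eq.~(\ref{eq:loop}) to the identities $YL=1-\Pi$ and $YW=L^\dagger$ gives
\begin{equation}
a\ell+\alpha(1+p)=1,\qquad ap=(1+p)\ell^* .
\end{equation}
Let $u=p/(1+p)\in[0,1)$. The second equation says $\ell^*=ua$, so that $z^*=a+\Gamma ua^*$ and
\begin{equation}\label{eq:a}
a=\frac{\lh}{1+\Gamma u}-\frac{i\omega}{1-\Gamma u}.
\end{equation}
The first equation becomes $\psi(u)+\alpha/(1-u)=1$, so $u$ is the solution of eq.~(\ref{eq:u}). Multiplying it by $u$ gives
\begin{equation}\label{eq:sum}
|\ell|^2+\alpha p=u .
\end{equation}

We now apply eq.~(\ref{eq:loopR}) with $\Phi$ running over the three pairs $(\Pi,L^\dagger)$, $(L,W)$ and $(R^\dagger\Pi,R^\dagger L^\dagger)$. The resulting linear systems share one matrix:
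\begin{equation}
\begin{pmatrix}b-\Gamma\ell&-\alpha\\ \Gamma p&b-\ell^*\end{pmatrix}
\begin{pmatrix}\langle R\Pi\rangle&\langle RL\rangle&\langle RR^\dagger\Pi\rangle\\
\langle RL^\dagger\rangle&-\langle RW\rangle&\langle RR^\dagger L^\dagger\rangle\end{pmatrix}
=\begin{pmatrix}\alpha&\ell&\langle R\Pi\rangle^*/(1-v)\\ \ell^*&-p&\langle RL\rangle^*/(1-v)\end{pmatrix}.
\end{equation}
By eqs.~(\ref{eq:b}), (\ref{eq:a}) and (\ref{eq:sum}), its determinant is $bd$, where
\begin{equation}
d=b+\Gamma u/b-\ell^*-\Gamma\ell=\lh D_++i\omega D_- .
\end{equation}
This is non-zero because $D_+>0$. Solving the three columns in turn, we find
\begin{equation}
\langle R\Pi\rangle=\frac\alpha d,\qquad
\langle RL\rangle=\frac{b\ell-u}{bd},\qquad
\langle RR^\dagger\Pi\rangle=\frac{\alpha(1-uv)}{(1-v)|d|^2}.
\end{equation}
Equation~(\ref{eq:Fproj}) now shows that $F_k/N$ converges in probability to
\begin{equation}\label{eq:F}
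F(\omega;\alpha)=\frac{4\alpha\omega^2}{|d|^2}\left[\frac{1-uv}{1-v}-D_-\right]
=\frac{4\alpha\omega^2}{|d|^2}(1-u)[\phi(v)-\phi(u)],\qquad
\phi(x)\equiv\frac1{1-x}-\frac1{1-\Gamma x}.
\end{equation}
Since
\begin{equation}\label{eq:phi}
(1-u)[\phi(v)-\phi(u)]=\frac{(1-\Gamma)(v-u)(1-\Gamma uv)}{(1-v)(1-\Gamma u)(1-\Gamma v)},
\end{equation}
integration over $\omega$ gives eq.~(\ref{eq:main}).

\subsection{Few spins (Result \ref{r:pair}).}

Equation~(\ref{eq:u}) can be written as $\alpha=(1-u)[\psi(v)-\psi(u)]$. As $\alpha\to0$ we have $u\to v$, and so
\begin{equation}\label{eq:F2}
\frac{F(\omega;\alpha)}{\alpha^2}=\frac{4\omega^2}{|d|^2}\,\frac{\phi(v)-\phi(u)}{\psi(v)-\psi(u)}
\ \longrightarrow\ \varphi(\omega)\equiv\frac{4\omega^2}{|d_0|^2}\,\frac{\phi'(v)}{\psi'(v)} .
\end{equation}
Here
\begin{gather}
d_0=\lh\,\frac{(1-v)(1-\Gamma v)}{1+\Gamma v}+i\omega(1+v)=\frac{(1-\Gamma v)(1-\Gt^2)}{\Gt},\label{eq:d0}\\
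\phi'(v)=\frac{(1-\Gamma)(1-\Gamma v^2)}{(1-v)^2(1-\Gamma v)^2},\qquad
\psi'(v)=\frac{|1-\Gamma\Gt^2|^2}{v(1-\Gamma^2v^2)} .\notag
\end{gather}
Thus $\int\varphi\,d\omega/4\pi$ is the constant $\kappa$ of eq.~(\ref{eq:kappa}), and it is positive. By eq.~(\ref{eq:dom}), $F/\alpha^2\le C/(1+\omega^2)$. Hence $\kappa$ is finite and $\dot s(\alpha)/\alpha^2\to\kappa$.

To treat $k=o(N)$, fix $\omega$ and replace $J$ by $O^TJO$, with $O$ independent and uniform on $SO(N)$. This does not change the law of $J$ conditioned on $\mathcal E$. For a unit vector $x\in\mathbb C^k$, the quantity $x^\dagger\Cm_kx$ is a Lipschitz function of $O$ with mean $\tr\Cm$. Concentration on $SO(N)$ \cite{AGZ} and a $1/4$-net of at most $81^k$ unit vectors give
\[
{\rm Prob}\big(\|\Cm_k-\tr\Cm\|>\delta\tr\Cm\big)\le2\cdot81^k\,e^{-c\delta^2N}.
\]
For each small $\delta$ there is therefore $\alpha_\delta>0$ such that this probability is exponentially small for all $k\le\alpha_\delta N$. For such $k$, eq.~(\ref{eq:square}) and exchangeability imply
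\begin{equation}\label{eq:sandwich}
\overline{F_k}=[1+O(\delta)]\,\frac{k(k-1)}{N}\,\varphi_N+O(Ne^{-c_\delta N}),\qquad
\varphi_N=\frac{2}{N-1}\,\overline{\left(\frac{\|\im\Cm\|_F}{\tr\Cm}\right)^2},
\end{equation}
with $c_\delta>0$.

The bounded sequence $\varphi_N$ does not depend on $k$, so we may identify it by choosing $k=\lfloor\alpha N\rfloor$ with $\alpha\le\alpha_\delta$. By eq.~(\ref{eq:F}), each of its limit points is $[1+O(\delta)]F(\omega;\alpha)/\alpha^2$. Letting $\alpha\to0$ and then $\delta\to0$ shows that $\varphi_N\to\varphi(\omega)$. For $2\le k=o(N)$, eq.~(\ref{eq:sandwich}) now gives $N\overline{F_k}/[k(k-1)]\to\varphi(\omega)$. The second bound in eq.~(\ref{eq:dom}) allows us to integrate over $\omega$.

\subsection{Low temperature (Result \ref{r:cold}).}

In this subsection constants depend only on $\Gamma$. Let $\gamma=(1-\Gamma)/(1+\Gamma)$ and $\nu=\gamma(1-\Gamma)^2$. By eq.~(\ref{eq:dpsi}), $\psi'(x)\to\gamma$ as $x\to1$ and $\omega,r\to0$. Equation~(\ref{eq:r}) therefore gives $1-v\sim(\omega^2+r^2)/\nu$ as $\omega,r\to0$. We rescale $\omega$ by $r$ in eq.~(\ref{eq:constraint}) and use eq.~(\ref{eq:lorentz}) for domination. The outcome is $\beta\sim\nu/r$, so that $r/\sqrt\alpha\to r_0\equiv\nu/y$.

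Write $\dot s/\alpha=\int I\,d\omega/\pi$, with $I=F/4\alpha$. At $\omega=0$, eq.~(\ref{eq:u}) gives $\alpha\le C(1-u)^2$. Since $u$ is non-increasing in $|\omega|$, we have $1-u\ge c\sqrt\alpha$ at all frequencies. Furthermore $D_+\asymp1-u$, $D_-\asymp1$, and
\[
\frac{v-u}{1-v}\asymp\frac{\psi(v)-\psi(u)}{\psi(1)-\psi(v)}\asymp\frac{\alpha}{(1-u)(\omega^2+r^2)} .
\]
With eqs.~(\ref{eq:F}) and (\ref{eq:phi}), these estimates give $I\le C\sqrt\alpha/(\alpha+\omega^2)$.

Now set $\omega=\sqrt\alpha\,x$ with $x\neq0$ fixed. Then $1-v\sim\alpha(x^2+r_0^2)/\nu$, which is much smaller than $1-u$. Equation~(\ref{eq:u}) gives $v-u\sim1-u\sim\sqrt{\alpha/\gamma}$. It follows that $\lh^2D_+^2\sim\alpha(1-\Gamma^2)$ and $D_-\to2$. Since $\sqrt\alpha\,I\le C/(1+x^2)$, dominated convergence yields
\begin{equation}
\frac{\dot s(\alpha)}{\alpha}\to\frac{\nu}{\sqrt\gamma}\int\frac{dx}{\pi}\,\frac{x^2}{(x^2+r_0^2)(1-\Gamma^2+4x^2)}
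=\frac{\nu}{2\sqrt\gamma\,\big(\sqrt{1-\Gamma^2}+2r_0\big)},
\end{equation}
which is eq.~(\ref{eq:cold}).

\subsection{Weak asymmetry (Result \ref{r:weak}).}

We take $\Gamma\ge1/2$ and put $\eps=1-\Gamma$. In terms of $r$, the equation $\psi(v)=1$ reads
\begin{equation}\label{eq:vexact}
\frac{(1-v)(1-\Gamma^2v)}{v}=\frac{(1+\Gamma v)^2}{(1-\Gamma v)^2}\,\omega^2+\frac{(1+\Gamma)^2}{\eps^2}\,r^2 .
\end{equation}

\paragraph{Existence of the limit---}
For fixed $\lh>2$, the function $B$ is continuous in $\Gamma$ up to $\Gamma=1$. There the FDT gives $B=\Gt(0)=[\lh-(\lh^2-4)^{1/2}]/2$ \cite{GL26}, which decreases from $1$ to $0$ as $\lh$ increases from $2$. The monotonicity of $B$ and the bound $\lh>1+\Gamma$ then fix the limit of the multiplier as $\Gamma\to1$. It is $\beta+\beta^{-1}$ for $\beta<1$, and $2$ for $\beta\ge1$.

Equation~(\ref{eq:vexact}) implies $\omega^2v\le(1-v)(1-\Gamma v)$. We also have $1-u\ge\alpha$, $D_+\ge\alpha^2/4$ and $D_-\ge1$. The integrand in eq.~(\ref{eq:main}) is thus at most $1/[\alpha(\alpha^4/16+\omega^2)]$. For $\omega\neq0$ the roots $u$ and $v$ converge to their values at $\Gamma=1$, which are smaller than one. Hence $\dot s_1(\alpha)$ exists. It is obtained from eq.~(\ref{eq:main}) by dropping the factor $1-\Gamma$, setting $\Gamma=1$ and inserting the limiting multiplier. In particular it is positive, and it is independent of $\beta$ for $\beta\ge1$.

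\paragraph{Part (i)---}
For $\beta<1$ the limiting multiplier exceeds $2$, so $v$ stays uniformly below one as $\Gamma\to1$. Then $\psi'\asymp1+\omega^2$ on $[0,v]$. By eqs.~(\ref{eq:phi}) and (\ref{eq:F2}), the function $F/(\alpha^2\eps)$ is bounded by $C/(1+\omega^2)$. It is jointly continuous in $(\alpha,\Gamma)$ up to $\alpha=0$, $\Gamma=1$, and its limit is positive for $\omega\ne0$. Both statements follow by dominated convergence.

\paragraph{Part (ii)---}
At $\Gamma=1$ and $\lh=2$, introduce $m=(1-u)/(1+u)$ and $n=(1-v)/(1+v)$, so that $0<n<m\le1$ for $\omega\neq0$. Let $E=m^2+n^2-m^2n^2$, which is at least $m^2$. The equations for $v$ and $u$ become
\begin{equation}\label{eq:mn}
|\omega|=\frac{2n^2}{\sqrt{1-n^2}},\qquad \alpha=\frac{2(m^2-n^2)E}{m(1+m)(1-n^2)} .
\end{equation}
Moreover $|d|^2=(1-uv)^2E/v$ and $(v-u)/(1-uv)=(m-n)/(m+n)$. Changing variables from $\omega$ to $n$ gives
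\begin{equation}\label{eq:h}
\dot s_1(\alpha)=\frac{2\alpha}{\pi}\int_0^1h\,dn,\qquad
h=\frac{(m-n)(1+m)\,n^3(2-n^2)}{m(m+n)E\,(1-n^2)^{3/2}} .
\end{equation}
For $\alpha=1$ one has $m=E=1$, and
\[
\dot s_1(1)=\frac4\pi\int_0^1\frac{n^3(2-n^2)}{(1+n)^2\sqrt{1-n^2}}\,dn=2-\frac{16}{3\pi}.
\]

For small $\alpha$ we use two bounds. Equation~(\ref{eq:mn}) gives $m-n\le\alpha(1-n^2)/m^2$, and eq.~(\ref{eq:h}) gives $h\le4(m-n)/[m(1-n^2)^{3/2}]$. The range $n\ge1/2$ therefore contributes $O(\alpha^2)$ to $\dot s_1$. For $n\le1/2$ we get $h\le C\min(1,\alpha/n^3)$.

Put $(m,n)=(\alpha/2)^{1/3}(\hat m,\hat n)$. The last bound is an integrable function of $\hat n$. At fixed $\hat n$, eq.~(\ref{eq:mn}) shows that $\hat m$ converges to the positive root of $\hat m^4-\hat n^4=\hat m$. We parametrise this limiting curve by $x=\hat n/\hat m\in(0,1)$, and find
\[
\hat n=\frac{x}{(1-x^4)^{1/3}},\qquad d\hat n=\frac{3+x^4}{3(1-x^4)^{4/3}}\,dx,\qquad h\to\frac{2x^3(1-x)^2}{1-x^4}.
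\]
Dominated convergence gives eq.~(\ref{eq:43}).

\paragraph{Part (iii)---}
Let $\lh$ be a free parameter again, chosen so that $r/\eps^3\to\rho\in(0,\infty)$, and put $e=1-v$. For $|\omega|\le1$ one has $v\ge c$, and eq.~(\ref{eq:vexact}) gives $e(\eps+e)\asymp\omega^2/(\eps+e)^2+\eps^4$. Separating the cases $e\le\eps$ and $e>\eps$, we obtain
\begin{equation}\label{eq:regions}
e\ge c\,(\eps^3+\omega^2/\eps^3)\ \ \text{for }|\omega|\le\eps^2,\qquad
e\ge c\min(1,|\omega|^{1/2})\ \ \text{for }|\omega|\ge\eps^2 ,
\end{equation}
where the range $|\omega|>1$ follows by monotonicity. At $\omega=\eps^3x$ with $x$ fixed, eq.~(\ref{eq:vexact}) gives more precisely $e\sim2\eps^3(x^2+\rho^2)$.

These bounds and $v\le4/\omega^2$ justify dominated convergence in eq.~(\ref{eq:constraint}) on each of the two ranges. The inner range contributes $1/(2\rho)$. The outer range contributes the value of $B$ at $\Gamma=1$, $\lh=2$, which is $1$. Hence $B\to1+1/(2\rho)$. Since $B$ is monotone in $r$, the solution of $B=\beta>1$ satisfies
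\begin{equation}
r/\eps^3\to\rho=\frac1{2(\beta-1)} .
\end{equation}

It remains to integrate $\varphi$, defined in eq.~(\ref{eq:F2}). We have $|d_0|\ge|\omega|$, $\phi'(v)\le e^{-2}$ and $\psi'(v)\ge c(\eps+\omega^2)$, so that $\varphi\le C/[(\eps+\omega^2)e^2]$. By eq.~(\ref{eq:regions}), the range $|\omega|\ge\eps^2$ contributes only $O(\eps^{-1}\ln\eps^{-1})$ to $\kappa$. On the inner range, $\eps^7\varphi(\eps^3x)\le C/(1+x^2)^2$. At fixed $x\neq0$, eqs.~(\ref{eq:dpsi}) and (\ref{eq:d0}) give $|d_0|^2\sim4\omega^2$, $\phi'(v)\sim e^{-2}$ and $\psi'(v)\sim\eps/2$. Therefore
\begin{equation}
\eps^4\kappa\to\int\frac{dx}{4\pi}\,\frac{1}{2(x^2+\rho^2)^2}=\frac1{16\rho^3}=\frac{(\beta-1)^3}{2},
\end{equation}
which is eq.~(\ref{eq:div}).

\end{document}
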